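# Online Kullback–Leibler Control Against a Delayed Observer: Sharp Regret Asymptotics and the Value of Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for online Markov decision processes with Kullback–Leibler control cost assume that the state costs are chosen without seeing the agent. We let the environment see the agent's trajectory with a delay of $d$ steps. The state space is finite, and the state costs lie in $[0,1]$ and are fully revealed after each round. The passive dynamics is any known irreducible aperiodic kernel with Dobrushin coefficient below one and rows not all equal. Regret is measured on the realized costs, against a uniformly contractive class of stationary policies that contains Todorov's optimal policies.

We show that the long-run minimax regret per round is positive for every $d$, and that as $d\to\infty$ it is asymptotic to an explicit conditional mutual information. We also treat agents that remember only their last $k$ states. Up to factors polynomial in $d$, their rate is $\beta^{\max\{d,\,2\min(k,d)\}}$, where $\beta$ is the largest second-eigenvalue modulus of an optimal policy. Thus recall below $d/2$ does not improve the exponent of state feedback, while recall $d$ doubles it.

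## I. Introduction

In an online Markov decision process (MDP), an agent controls a Markov chain while the costs change arbitrarily, and competes with the best stationary policy in hindsight [1], [2]. Guan, Raginsky and Willett [3] posed this problem for Todorov's model [4], where the agent chooses its next-state distribution and pays the Kullback–Leibler (KL) divergence from a passive dynamics. They obtained regret $O(T^{3/4+\epsilon})$. Neu and Gómez [5] improved this to $O(\log^2T)$ by following the leader.

Both results require an *oblivious* environment, one that never observes the agent. Non-oblivious environments can force linear regret in online MDPs [2, Sec. 3.1], and the assumption is justified on this ground in [5]. That leaves open how old the environment's information must be for the guarantees to survive. We answer this question for every passive dynamics covered by [3].

### A. Brief problem statement and a motivating example

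Consider the target tracking problem of [3], and suppose that the target evades the tracker using position reports that are $d$ steps old. If the tracker follows a Markov policy with second eigenvalue $\beta$, a report shifts the predicted law of its present position by about $\beta^d$. The target can turn this shift into a gain of the same order in every round.

The tracker can respond by steering so that old reports predict nothing. The KL cost is locally quadratic, so removing a shift of size $\beta^d$ should cost only about $\beta^{2d}$. However, the tracker must remember what the target has seen, and the strategies admitted in [3] use no state but the current one. We ask what this concealment costs and how much recall it needs.

### B. Our contributions and comparison with relevant literature

Under the assumptions of Section II, we prove the following.

1. The long-run minimax regret per round equals a conditional mutual information $I_d$, up to a relative error that is exponentially small in $d$ (Theorem 1). The strategy that attains it solves one eigenvalue problem per round, with additional work polynomial in $d$ and the number of states.
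2. The trade-off between delay and recall has three regimes, with transitions at $k=d/2$ and $k=d$ (Theorem 2). Our bounds match up to factors polynomial in $d$. The lower bound covers randomized agents that remember all past costs.
3. Sublinear regret against a fixed delay is possible only if the passive dynamics is i.i.d. In all other cases the delay needed for logarithmic regret is of order $\log T$, and recall asymptotically halves it (Corollary 1).

The closest earlier works are [3] and [5]. We use the sensitivity estimates of [3], and the learning part of our upper bound is the follow-the-leader argument of [5]. Our first correction to the leader's policy adapts the classical minimum-energy control of a linear system through its controllability Gramian.

Information lags are also classical in aiming and evasion games [6], [7], which have neither a control cost nor a regret benchmark. Work on MDPs with delayed feedback [8] delays the information of the learner rather than that of the environment. We keep the regret of [3], which differs from the counterfactual policy regret of [9].

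### C. Organization of the paper

Section II states the results, and Section III collects the properties of optimal policies that we need. Section IV constructs the strategies, Section V proves the theorems, and Section VI gives two examples. The propositions and lemmas are proved in the Appendix.

### D. Notation

The state space $\mathsf X$ has $n\ge2$ elements, and $\mathcal F=[0,1]^{\mathsf X}$. Measures are row vectors with the norm $\|\cdot\|_1$, and functions are column vectors with the norm $\|\cdot\|_\infty$. We write $\mathbf e_x$ for the point mass at $x$, $\mathcal Z$ for the row vectors with zero sum, and $\pi\circ w$ for the row vector $(\pi(y)w(y))_y$.

The Dobrushin coefficient of a Markov matrix is $\alpha(P)=\frac12\max_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_1$. It satisfies $\|zP\|_1\le\alpha(P)\|z\|_1$ for $z\in\mathcal Z$. Let $\mathcal M^\rho=\{P:\alpha(P)\le\rho\}$.

Positive constants $c,C$ depend only on the passive dynamics and on $\rho$, and may change from line to line. The symbol $\tilde O(a)$ denotes a number, vector or linear map of norm at most $Cd^Ca$, uniformly over costs, times and state histories.

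## II. Problem formulation and the main results

### A. The model

Fix a passive dynamics $P^*$ and an initial state $X_1=x_1$. Put $X_s=x_1$ for $s\le0$, and let $\mathcal H_t=\sigma(X_s:s\le t)$.

In round $t$, the agent selects a distribution $Q_t\ll P^*(X_t,\cdot)$, and $X_{t+1}$ is drawn from $Q_t$ with fresh randomness. The environment then announces $f_t\in\mathcal F$. The total cost is
$$C_T=\sum_{t=1}^T\big[f_t(X_t)+D(Q_t\|P^*(X_t,\cdot))\big].$$
The environment has *delay* $d\ge1$ if $f_t$ is a function of $t$, the states $(X_s)_{s\le t-d}$ and a private random seed. An oblivious environment has every delay.

### B. Strategies and regret

A strategy has *recall* $k\in\{1,2,\dots,\infty\}$ if $Q_t$ is a function of $t$, the costs $f_1,\dots,f_{t-1}$, the states $X_{t-k+1},\dots,X_t$ and an independent private seed. The strategies of [3] and [5] have recall one.

Let $D_P(x)=D(P(x,\cdot)\|P^*(x,\cdot))$. The regret against a stationary policy $P$ is
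$$R_T(P)=C_T-\sum_{t=1}^T\mathbf e_{x_1}P^{t-1}(f_t+D_P).$$
Thus the comparison policy is charged the costs that were actually announced. The minimax regret is
$$\mathcal R_T(k,d)=\inf_{\text{recall }k}\ \sup_{\text{delay }d}\ \sup_{P\in\mathcal M^\rho}\mathbb E R_T(P),$$
where the strategy may depend on $d$.

### C. The main results

Throughout, we keep the two conditions that [3] places on $P^*$.

**Assumption 1.** $P^*$ is irreducible and aperiodic.

**Assumption 2.** $\alpha(P^*)<1$.

For $g\in\mathcal F$, let $e^{-\lambda_g}$ and $e^{-h_g}$ be the Perron eigenvalue and right eigenvector of $\operatorname{diag}(e^{-g})P^*$, normalized by $h_g(x_1)=0$. Todorov's optimal policy for the state cost $g$ is
$$P_g(x,y)=P^*(x,y)\,e^{\lambda_g-g(x)+h_g(x)-h_g(y)}.\tag{1}$$
Let $\pi_g$ be its invariant distribution. By [3, Props. 2 and 4], $\alpha:=\max_{g}\alpha(P_g)<1$. We fix $\rho\in[\alpha,1)$, so that every $P_g$ is a comparison policy.

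Let $\beta\le\alpha$ be the largest modulus of an eigenvalue other than $1$ of any $P_g$, $g\in\mathcal F$. Writing $(Y_t)$ for the stationary chain with kernel $P_g$, define
$$I_d=\max_{g\in\mathcal F}I(Y_1;Y_{d+1}\mid Y_0)=\max_{g\in\mathcal F}\mathbb E\,D\big(P_g^d(Y_1,\cdot)\,\big\|\,P_g^{d+1}(Y_0,\cdot)\big).$$
This is the information about the present state that the newest report adds to the older ones.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the rows of $P^*$ are not all equal. Then $0<\beta<1$ and $c\beta^{2d}\le I_d\le Cd^C\beta^{2d}$. For all $d,T\ge1$ and $2d+1\le k\le\infty$,*
$$\big|\mathcal R_T(k,d)-T I_d\big|\le Cd^C\beta^{3d}\,T+C\log(2T).$$

**Theorem 2.** *Under the same hypotheses, let*
$$\nu=\max\{d,2\min(k,d)\}=\begin{cases}d,&k\le d/2,\\ 2k,&d/2\le k\le d,\\ 2d,&k\ge d.\end{cases}$$
*For all $k,d,T\ge1$,*
$$\frac{\beta^{\nu}}{Cd^C}\,T-C\le\mathcal R_T(k,d)\le Cd^C\beta^{\nu}\,T+C\log(2T).$$

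**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For fixed $k$ and $d$, $\mathcal R_T(k,d)=o(T)$ if and only if all rows of $P^*$ are equal.*

*(b) Suppose that the rows are not all equal, and let $d=\lceil a\log T/\log(1/\beta)\rceil$ with $a>0$ fixed. With recall one, the minimax regret is $T^{1-a+o(1)}$ for $a<1$ and $O(\log T)$ for $a>1$. With recall at least $d$, it is $T^{1-2a+o(1)}$ for $a<1/2$ and $O(\log T)$ for $a>1/2$.*

## III. Preliminaries

### A. Linearly solvable MDPs

Propositions 2–4 of [3] give $\|h_g\|_\infty\le C$ and Lipschitz dependence of $h_g$ and $P_g$ on $g$. Since $\alpha<1$, the same holds for $\pi_g$:
$$\|h_f-h_g\|_\infty+\max_x\|P_f(x,\cdot)-P_g(x,\cdot)\|_1+\|\pi_f-\pi_g\|_1\le C\|f-g\|_\infty.\tag{2}$$
By (1), $P_g$ has the same support as $P^*$, and $P_g\ge cP^*$. Some fixed power of $P^*$ is positive. Hence all entries of $\pi_g$, and all nonzero entries of all powers of $P_g$, are at least $c$.

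Taking logarithms in (1) gives, for $Q\ll P^*(x,\cdot)$,
$$g(x)+D(Q\|P^*(x,\cdot))=\lambda_g+h_g(x)-Qh_g+D(Q\|P_g(x,\cdot)).\tag{3}$$
Take $Q=P_f(x,\cdot)$ and average over $\pi_f$. This yields $\pi_f(g+D_{P_f})\ge\lambda_g$, with equality when $g=f$. Therefore
$$\lambda_g\le\lambda_f+\pi_f(g-f).\tag{4}$$

### B. Innovations of an optimal policy

**Proposition 1.** *We have $\beta=0$ if and only if all rows of $P^*$ are equal. If $\beta>0$, then for $z\in\mathcal Z$ and $0\le j\le2d$,*
$$zP_g^j=\tilde O(\beta^j)\|z\|_1,\qquad z(P_f^j-P_g^j)=\tilde O(\beta^j)\|z\|_1\|f-g\|_\infty.$$

From now on, $\beta>0$ unless stated otherwise. Fix $g$ and write $P=P_g$ and $\pi=\pi_g$. For a function $w$, define elements of $\mathcal Z$ by
$$(\Gamma_xw)(y)=P(x,y)\big(w(y)-Pw(x)\big),\qquad \Gamma w=\sum_x\pi(x)\Gamma_xw.$$
Then $(\Gamma_xw)w'$ is the covariance of $w$ and $w'$ under $P(x,\cdot)$. Since $\Gamma w=\pi\circ w-(\pi\circ Pw)P$, we have the Gramian identity
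$$\sum_{m=0}^{M-1}(\Gamma P^mw)P^m=\pi\circ w-(\pi\circ P^Mw)P^M.\tag{5}$$

**Proposition 2.** *The map $\Gamma$ is a bijection from the functions with zero sum onto $\mathcal Z$. Its inverse is bounded and Lipschitz in $g\in\mathcal F$.*

For any sequence of states, define
$$\varepsilon_s=\mathbf e_{X_s}-P(X_{s-1},\cdot),\qquad \varphi_s(y)=\frac{(\varepsilon_sP^d)(y)}{\pi(y)},\qquad w_t=\sum_{s=t-d+1}^tP^{s+d-1-t}\varphi_s,$$
$$u_t=-\Gamma_{X_t}w_t,\qquad U_t=(P^d\varphi_t)(X_t),\qquad V_t=(\Gamma_{X_t}w_t)w_t.$$
The function $\varphi_s$ records how the innovation $\varepsilon_s$ changes the forecast of $X_{s+d}$. The quantities $w_t,u_t,U_t,V_t$ depend only on $X_{t-d},\dots,X_t$.

Since $\pi\varphi_s=0$, we have $P^m\varphi_s(x)=(\mathbf e_x-\pi)P^m\varphi_s$. Proposition 1 then gives, for $0\le m\le d$,
$$P^m\varphi_s=\tilde O(\beta^{d+m}),\qquad w_t,\,u_t=\tilde O(\beta^d),\qquad U_t,\,V_t=\tilde O(\beta^{2d}).\tag{6}$$
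By (2) and Proposition 1, the same bounds hold for the Lipschitz constants of these quantities in $g$.

Let $\bar{\mathbb E}$ denote expectation under the stationary chain $P$, and put $\chi(g)=\bar{\mathbb E}\,\pi(\varphi_s^2)$ and $\chi^*=\max_g\chi(g)$. Both $\chi$ and its Lipschitz constant are $\tilde O(\beta^{2d})$.

**Proposition 3.** *We have $\chi^*\ge(1-\beta^2)\beta^{2d}$, $I_d\ge c\chi^*$ and $I_d=\chi^*/2+\tilde O(\beta^{3d})$. For every $g$,*
$$\bar{\mathbb E}U_t=\chi(g),\qquad \bar{\mathbb E}V_t=\chi(g)+\tilde O(\beta^{3d}).$$

Let $\mathbb E^0$ denote expectation when an arbitrary history up to time $0$ is continued with the kernel $P$. The next result says that the controls $u_t$ erase this history to first order.

**Proposition 4.** *For every history,*
$$\mathbf e_{X_0}P^d-\pi+\sum_{t=0}^{d-1}\mathbb E^0[u_t]P^{d-1-t}=\tilde O(\beta^{2d}).$$

### C. Comparing controlled processes

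For a process with one-step conditional laws $Q_j$, put
$$\Delta_j=Q_j-P(X_j,\cdot),\qquad\delta_j=\|\Delta_j\|_1,\qquad D_j=D(Q_j\|P(X_j,\cdot)).$$
Pinsker's inequality gives $D_j\ge\delta_j^2/2$. By induction on $t$,
$$\operatorname{Law}(X_t\mid\mathcal H_r)=\mathbf e_{X_r}P^{t-r}+\sum_{j=r}^{t-1}\mathbb E[\Delta_j\mid\mathcal H_r]P^{t-1-j}.\tag{7}$$

We also use the standard *coupling bound*. For two processes with a common initial history, the $L_1$ distance between the path laws is at most the sum of the expected $L_1$ distances between the one-step laws, with expectations under either process. Together with Proposition 1, it shows that for $t>2d$ and any function $G$ of $X_{t-d},\dots,X_t$,
$$\big|\mathbb E[G\mid\mathcal H_{t-2d}]-\bar{\mathbb E}G\big|\le\|G\|_\infty\Big(\tilde O(\beta^d)+\sum_{j=t-2d}^{t-1}\mathbb E[\delta_j\mid\mathcal H_{t-2d}]\Big).\tag{8}$$

## IV. The proposed strategies

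Our strategies follow the leader and add a small correction that depends on recent states. A *rule* is a family $(v_g)_{g\in\mathcal F}$ of $\mathcal Z$-valued functions of the last $k$ states, such that $P_g(X_t,\cdot)+v_g$ is always an admissible distribution and
$$\|v_g\|_1\le d^{-2},\qquad\|v_f-v_g\|_1\le\|f-g\|_\infty.\tag{9}$$
The associated strategy is as follows.

> For $t=1,2,\dots$:
> 1. Let $g_t$ be the average of $f_1,\dots,f_{t-1}$, with $g_1=0$.
> 2. Compute $P_{g_t}$ and $\pi_{g_t}$.
> 3. Play $Q_t=P_{g_t}(X_t,\cdot)+v_{g_t}(X_{t-k+1},\dots,X_t)$.

The *bias* $B$ of a rule is the supremum of $\|\operatorname{Law}(X_d)-\pi_g\|_1$ over all $g$ and all histories up to time $0$, when the rule is run from time $0$ with $g$ held fixed. We use three rules.

| Rule | Correction $v_g$ at time $t$ | Recall |
|---|---|---|
| 0 | $0$ | $1$ |
| 1 | $u_t$ | $d+1$ |
| 2 | $u_t+u_t'$ | $2d+1$ |

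Rule 1 may leave a bias comparable to its control cost, and the term $u'_t$ removes it. Define
$$b_0=\mathbf e_{X_0}P^d-\pi+\sum_{t=0}^{d-1}\mathbb E^0\Big[\Big(1-\sum_{j=0}^{t-1}\varepsilon_{j+1}w_j\Big)u_t\Big]P^{d-1-t}.\tag{10}$$
This is a $\mathcal Z$-valued function of $X_{-d},\dots,X_0$. Let $b_r$ be the same function of $X_{r-d},\dots,X_r$, and set
$$w'_t=\Gamma^{-1}(b_{t+1-d}-b_{t-d}P),\qquad u'_t=-\Gamma_{X_t}w'_t.$$

By Propositions 2 and 4 and (6), both $b_r$ and $w'_t$ are $\tilde O(\beta^{2d})$. Their Lipschitz constants in $g$ are $\tilde O(\beta^d)$. Indeed, this bound holds for the first term $(\mathbf e_{X_0}-\pi)P^d$ of (10). The integrands have size and Lipschitz constant $\tilde O(\beta^d)$, and the path law is $Cd$-Lipschitz by the coupling bound.

Rule 2 has one-step likelihood ratio
$$\frac{Q_t(X_{t+1})}{P(X_t,X_{t+1})}=1-\varepsilon_{t+1}(w_t+w'_t)=1+\tilde O(\beta^d),\tag{11}$$
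and Rule 1 has the same ratio without $w'_t$. Hence both are admissible and satisfy (9) for all sufficiently large $d$.

Expanding (10) gives $O(d^4)$ expectations, each involving at most seven coordinates of a Markov chain. Once $P_{g_t}$ is known, each rule therefore takes a number of arithmetic operations polynomial in $d$ and $n$.

## V. Proofs of the main results

### A. The main idea

For the upper bounds, we split the regret into a learning term, the bias, and the KL cost of the correction. Under Rule 2 the bias is negligible and the correction costs about $V_t/2$, whose mean is about $\chi/2$.

For the lower bounds, the environment adds a multiple of $\varphi_{t-d}$ to a fixed cost $g$. With multiplier one, an agent that plays $P_g$ loses about $\chi$ per round, and the Gibbs variational principle shows that steering recovers at most about half of this. An agent with short recall recovers less, because it sees the innovation $\varepsilon_s$ only through the trace it leaves in recent states.

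### B. Preliminary lemmas

**Lemma 1** (Regret of a rule). *For a rule with bias $B$, any environment with delay $d$, and any $P'\in\mathcal M^\rho$,*
$$\mathbb ER_T(P')\le BT+\sum_{t=1}^T\mathbb E D(Q_t\|P_{g_t}(X_t,\cdot))+C\log(2T).$$
*This also holds when $\beta=0$.*

**Lemma 2** (Limits of short recall). *Fix $g$, a deterministic strategy with recall $k$, and a deterministic environment with delay $d$. Let $\ell=\min(k,d)$. For $t>2d$,*
$$|\mathbb E[\Delta_tw_t]|\le\tilde O(\beta^{2d-\ell})\,\mathbb E\delta_t+\tilde O(\beta^d)\sum_{j=t-d}^t\mathbb ED_j.$$

### C. Details

In Steps 1–5 we assume $d\ge d_0$, where $d_0$ is a sufficiently large constant. Our strategies and our environments are deterministic, so we may condition on the opponent's seed.

**Step 1: The bias of the rules.** Rule 0 has bias $\tilde O(\beta^d)$, for every $d$, by Proposition 1.

For Rule 1, use (7). By the coupling bound and (6), replacing the true expectation of $u_t$ by $\mathbb E^0[u_t]$ causes an error $\tilde O(\beta^{2d})$. Proposition 4 then gives bias $\tilde O(\beta^{2d})$.

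For Rule 2, (11) shows that the likelihood ratio of $(X_1,\dots,X_t)$, $t\le d$, is $1-\sum_{j=0}^{t-1}\varepsilon_{j+1}w_j+\tilde O(\beta^{2d})$. Hence (7) and (10) give
$$\operatorname{Law}(X_d)-\pi=b_0+\sum_{t=0}^{d-1}\mathbb E^0[u'_t]P^{d-1-t}+\tilde O(\beta^{3d}).$$
For $t<d$, the function $w'_t$ is determined by the history up to time $0$, and $\mathbb E^0\Gamma_{X_t}=\Gamma+\tilde O(\beta^t)$. Replacing $\Gamma_{X_t}$ by $\Gamma$ changes the $t$-th summand by $\tilde O(\beta^t\beta^{2d}\beta^{d-1-t})=\tilde O(\beta^{3d})$. The sum then telescopes to $-b_0+b_{-d}P^d$. Since $b_{-d}P^d=\tilde O(\beta^{3d})$, Rule 2 has bias $\tilde O(\beta^{3d})$.

**Step 2: The cost of the corrections.** Apply the expansion $(1+r)\log(1+r)=r+r^2/2+O(|r|^3)$ to (11). For Rules 1 and 2, this gives
$$D(Q_t\|P_{g_t}(X_t,\cdot))=\tfrac12V_t+\tilde O(\beta^{3d}),$$
where $V_t$ is computed with $g_t$. The first $2d$ rounds contribute at most $C$.

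For $t>2d$, condition on $\mathcal H_{t-2d}$ and put $g=g_{t-2d}$. For $t-2d\le j\le t$ we have $\|g_j-g\|_\infty\le Cd/t$, and so $\delta_j=\tilde O(\beta^d+1/t)$. Computing $V_t$ with $g$ instead of $g_t$ changes it by $\tilde O(\beta^{2d})/t$. By (8) and Proposition 3,
$$\mathbb ED(Q_t\|P_{g_t}(X_t,\cdot))\le I_d+\tilde O(\beta^{3d})+C/t.$$
Lemma 1 now bounds the regrets of Rules 0, 1 and 2, up to an additive $C\log(2T)$, by
$$\tilde O(\beta^d)\,T,\qquad\tilde O(\beta^{2d})\,T,\qquad\big(I_d+\tilde O(\beta^{3d})\big)T,\tag{12}$$
respectively. The last of these is the upper bound in Theorem 1.

**Step 3: A hard environment.** Choose $g$ and $\eta>0$ such that
$$f_t=g+\eta\,\varphi_{t-d}$$
always lies in $\mathcal F$. This environment has delay $d$. We compare the agent with $P=P_g$.

Since $\pi f_t=\pi g$ and $\alpha(P)\le\alpha$, the comparison policy pays at most $T\lambda_g+C$. By (3), every strategy satisfies
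$$\mathbb ER_T(P)\ge\sum_{t=1}^T\mathbb E\big[D_t+\eta\,\varphi_{t-d}(X_t)\big]-C.$$
Along any path, telescoping gives
$$\varphi_s(X_{s+d})=U_s+\sum_{t=s}^{s+d-1}\varepsilon_{t+1}P^{s+d-1-t}\varphi_s.$$
Sum over $s$, collect the terms containing $\varepsilon_{t+1}$, and use $\mathbb E[\varepsilon_{t+1}\mid\mathcal H_t]=\Delta_t$. There are $O(d^2)$ boundary terms, each $\tilde O(\beta^d)$. Therefore
$$\mathbb ER_T(P)\ge\sum_{t=1}^T\mathbb ED_t+\eta\sum_{t=2d+1}^T\mathbb E[U_t+\Delta_tw_t]-C-\eta\,\tilde O(\beta^d).\tag{13}$$

**Step 4: The lower bound in Theorem 1.** Take $\eta=1$, and let $a=\tilde O(\beta^d)$ be a uniform bound on $\|\varphi_s\|_\infty$. Obtain $g$ by clipping a maximizer of $\chi$ to $[a,1-a]^{\mathsf X}$. Then $f_t\in\mathcal F$ and $\chi(g)\ge\chi^*-\tilde O(\beta^{3d})$.

Put $\theta=\beta^d$. The Gibbs variational principle and a Taylor expansion give
$$\begin{aligned}(1-\theta)D_t+\Delta_tw_t&\ge-(1-\theta)\log\sum_yP(X_t,y)\exp\Big(-\frac{w_t(y)-Pw_t(X_t)}{1-\theta}\Big)\\&=-\tfrac12V_t+\tilde O(\beta^{3d}).\end{aligned}$$
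By (6), (8) and Proposition 3,
$$\mathbb E\big[U_t-\tfrac12V_t\big]\ge I_d-\tilde O(\beta^{3d})-\tilde O(\beta^{2d})\sum_{j=t-2d}^{t-1}\mathbb E\delta_j.$$
Insert both estimates into (13), and apply Pinsker's inequality to the unused part $\theta D_t$:
$$\mathbb ER_T(P)\ge T\big(I_d-\tilde O(\beta^{3d})\big)+\sum_{t=1}^T\mathbb E\Big[\frac\theta2\delta_t^2-\tilde O(\beta^{2d})\delta_t\Big]-C.$$
Each term of the last sum is at least $-\tilde O(\beta^{4d}/\theta)=-\tilde O(\beta^{3d})$. This proves the lower bound, for every recall.

**Step 5: The lower bound in Theorem 2.** In (13), estimate $\mathbb EU_t$ by (8) and Proposition 3, and estimate $\mathbb E[\Delta_tw_t]$ by Lemma 2. For some $N=Cd^C$ that does not depend on $g$ or $\eta$,
$$\begin{aligned}\mathbb ER_T(P)\ge{}&\sum_{t=1}^T\mathbb E\big[(1-\eta N\beta^d)D_t-\eta N\beta^{2d-\ell}\delta_t\big]\\&+\eta T\big(\chi(g)-N\beta^{3d}\big)-C-\eta N\beta^d.\end{aligned}\tag{14}$$
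Let $\kappa=1-\beta^2$. Enlarge $N$ so that $N\ge8/\kappa$, $\|\varphi_s\|_\infty\le N\beta^d$, and $\chi$ is $N\beta^{2d}$-Lipschitz. Set
$$\eta=N^{-3}\beta^{\nu-2d}.$$
Since $\nu\ge d$, we have $\eta N\beta^d\le N^{-2}$. Obtain $g$ by clipping a maximizer of $\chi$ to $[N^{-2},1-N^{-2}]^{\mathsf X}$. Then $f_t\in\mathcal F$ and $\chi(g)\ge(\kappa-1/N)\beta^{2d}$.

Since $\nu\ge2\ell$, the expression in square brackets in (14) is at least
$$\tfrac14\delta_t^2-\eta N\beta^{2d-\ell}\delta_t\ge-\eta^2N^2\beta^{4d-2\ell}\ge-\eta\beta^{2d}/N.$$
For $d\ge d_0$ we also have $N\beta^d\le\kappa/4$. Consequently,
$$\mathbb ER_T(P)\ge\frac\kappa2\,\eta\beta^{2d}\,T-C=\frac{\kappa\beta^\nu}{2N^3}\,T-C.$$

**Step 6: The remaining cases.** We always have $0\le\mathcal R_T(k,d)\le T$, because the environment can announce zero costs and the agent can follow $P^*=P_0$. This gives the regret bound of Theorem 1 for $d<d_0$, after enlarging $C$. The claims about $\beta$ and $I_d$ follow from Propositions 1 and 3.

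An environment with a given delay also has every smaller delay. Thus $\mathcal R_T(k,d)\ge\mathcal R_T(k,d_0)\ge cT-C$ for $d<d_0$, which completes the lower bound in Theorem 2.

For the upper bound in Theorem 2, use Rule 0 if $\nu=d$. Otherwise $\nu=2\ell$, and we put $d'=\min(k-1,d)\ge\ell-1$. If $d'\ge d_0$, then Rule 1 for delay $d'$ has recall at most $k$, and (12) applies with $\beta^{2d'}\le\beta^{\nu-2}$. If $d'<d_0$, then $\nu\le2d_0$, and the bound $\mathcal R_T\le T$ suffices.

Corollary 1 follows from Theorem 2, except when all rows of $P^*$ are equal. In that case every row of $P_g$ equals $\pi_g$. Rule 0 then has zero bias, and Lemma 1 gives regret $O(\log T)$. ∎

## VI. Examples

**Two states.** Let $P^*$ switch between two states with probability $p\in(0,1/2)$, and let $a,b$ be the switching probabilities of $P_g$. Put $r=\sqrt{(1-a)(1-b)}$ and $s=\sqrt{ab}$. By (1), $r/s=(1-p)/p$, and $r+s\le1$ by the Cauchy–Schwarz inequality. The second eigenvalue of $P_g$ is
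$$\zeta=r^2-s^2=(r+s)^2(1-2p),$$
so $\beta=1-2p$, attained at constant $g$.

A direct computation gives $\chi(g)=(1-\zeta^2)\zeta^{2d}$, which increases on $[0,\beta]$ for large $d$. With unlimited recall, the long-run regret per round is therefore
$$(1+o(1))\,2p(1-p)(1-2p)^{2d},\qquad d\to\infty.$$
With state feedback alone it is $(1-2p)^d$, up to factors polynomial in $d$.

**A passive dynamics that forgets in two steps.** Let
$$P^*=\frac1{12}\begin{pmatrix}5&5&2\\3&3&6\\4&4&4\end{pmatrix}.$$
Every entry of $(P^*)^2$ equals $1/3$, so a report two steps old says nothing about a passive agent. Nevertheless, Corollary 1 gives linear regret for every fixed delay. The optimal policies retain information that the passive dynamics forgets, and so $\beta$ cannot be replaced by the second eigenvalue of $P^*$.

## VII. Conclusion and future work

For passive dynamics that are not i.i.d., the obliviousness assumption of [3] can be weakened to a logarithmic delay, but not to a constant one. To leading order, the critical delay for logarithmic regret is $\log T/\log(1/\beta)$ under state feedback, and half of that under sufficient recall.

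Our formula for the regret rate is asymptotic in $d$, and we have not determined the exact rate at a fixed delay. The polynomial factors in Theorem 2 also remain open. Finally, recall limits how far back the agent looks, and a limit on the number of stored bits may give a different trade-off.

## Appendix

### A. Proof of Proposition 1

If the rows of $P^*$ are equal, so are those of each $P_g$, and $\beta=0$.

Conversely, suppose that $\beta=0$. By (1), $\operatorname{diag}(e^{-g})P^*$ is similar to $e^{-\lambda_g}P_g$, so it has only one nonzero eigenvalue. The coefficients of its characteristic polynomial give
$$\sum_{|S|=j}\det P^*[S]\prod_{x\in S}e^{-g(x)}=0\quad(j\ge2),\qquad e^{-\lambda_g}=\sum_xe^{-g(x)}P^*(x,x)$$
for all $g\in\mathcal F$. Hence all principal minors of $P^*$ of order at least two vanish. The Perron root of an irreducible matrix is strictly increasing in its entries, so every $P^*(x,x)$ is positive.

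Put $M(x,y)=P^*(x,y)/\sqrt{P^*(x,x)P^*(y,y)}$. The minors of order two give $M(x,y)M(y,x)=1$. Those of order three give $\tau+\tau^{-1}=2$ for $\tau=M(x,y)M(y,z)M(z,x)$. Thus $M(x,y)=M(x,z)M(z,y)$ for all $x,y,z$. So $P^*$ has rank one, and its rows are equal.

Now let $\beta>0$. On $\mathcal Z$, the matrix $P_g$ acts as $A=P_g-\mathbf 1\pi_g$. A Schur form of $A$ is the sum of a diagonal matrix of norm at most $\beta$ and a strictly upper triangular matrix of norm at most $C$. Any product with $n$ or more strictly triangular factors vanishes, so $\|A^j\|\le C(j+1)^n\beta^j$. The second estimate follows from (2) and
$$z(P_f^j-P_g^j)=\sum_{i<j}zP_f^i(P_f-P_g)P_g^{j-1-i}.\qquad∎$$

### B. Proof of Proposition 2

The map $\Gamma$ is represented by a symmetric matrix with quadratic form $\sum_x\pi(x)\operatorname{Var}_{P(x,\cdot)}(w)$. This form vanishes exactly when $w$ is constant on the support of each row. Any two of these supports meet by Assumption 2, and they cover $\mathsf X$ by Assumption 1. Hence the kernel consists of the constant functions.

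By compactness of $\mathcal F$, the form is uniformly positive definite on functions with zero sum. The inverse is therefore bounded, and it is Lipschitz by (2). ∎

### C. Proof of Proposition 3

Choose $g$ and a complex eigenfunction $\psi$ with $P\psi=\zeta\psi$ and $|\zeta|=\beta$. Then $\pi(\varphi_s\psi)=\zeta^d\varepsilon_s\psi$, and
$$\bar{\mathbb E}|\varepsilon_s\psi|^2=\pi|\psi|^2-\pi|P\psi|^2=(1-\beta^2)\,\pi|\psi|^2.$$
The Cauchy–Schwarz inequality gives $\chi(g)\ge(1-\beta^2)\beta^{2d}$.

For any $g$, the distributions $P^d(X_s,\cdot)$ and $P^{d+1}(X_{s-1},\cdot)$ differ by $\pi\circ\varphi_s$. Pinsker's inequality and $\pi\ge c$ give $I_d\ge c\chi^*$. Both distributions are $\pi+\tilde O(\beta^d)$, so for large $d$ their divergence is $\frac12\pi(\varphi_s^2)+\tilde O(\beta^{3d})$. Averaging and maximizing gives the expansion of $I_d$. Bounded $d$ is covered by enlarging $C$.

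Next, write $U_s=\varepsilon_sP^d\varphi_s+\mathbf e_{X_{s-1}}P^{d+1}\varphi_s$. The first term is $\pi(\varphi_s^2)$. The second has mean zero, because $\bar{\mathbb E}[\varphi_s\mid\mathcal H_{s-1}]=0$. Thus $\bar{\mathbb E}U_s=\chi(g)$.

Finally, $V_t$ is a sum of $d^2$ terms $(\Gamma_{X_t}P^m\varphi_s)P^{m'}\varphi_{s'}$, where $m=s+d-1-t$ and $m'=s'+d-1-t$. By symmetry, consider $s\le s'$. Conditioning on $\mathcal H_{s'}$ shows that replacing $\Gamma_{X_t}$ by $\Gamma$ changes the mean by
$$\tilde O\big(\beta^{t-s'}\beta^{d+m}\beta^{d+m'}\big)=\tilde O(\beta^{3d}).$$
After this replacement, the terms with $s<s'$ have mean zero. By stationarity and (5), the means of the others add up to
$$\bar{\mathbb E}\big[\pi(\varphi_s^2)-\pi((P^d\varphi_s)^2)\big]=\chi(g)+\tilde O(\beta^{4d}).\qquad∎$$

### D. Proof of Proposition 4

The vector $-\sum_t\mathbb E^0[u_t]P^{d-1-t}$ is a sum of $d^2$ terms
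$$\mathbb E^0[\Gamma_{X_t}P^m\varphi_s]P^{d-1-t},\qquad m=s+d-1-t.$$
Condition on the history up to time $\max(s,0)$, and replace $\Gamma_{X_t}$ by $\Gamma$. For $s\le0$ the error is $\tilde O(\beta^t\beta^d\beta^{d-1-t})$, and for $s\ge1$ it is $\tilde O(\beta^{t-s}\beta^{d+m})$. Both are $\tilde O(\beta^{2d})$.

The terms with $s\ge1$ now vanish, since $\mathbb E^0\varphi_s=0$. For $s=-r$ with $0\le r<d$, identity (5) sums the terms to
$$\sum_{m=0}^{d-r-1}(\Gamma P^m\varphi_s)P^{m+r}=\varepsilon_{-r}P^{d+r}-(\pi\circ P^{d-r}\varphi_s)P^d.$$
The last term is $\tilde O(\beta^{2d})$, because $\pi\circ P^{d-r}\varphi_s$ lies in $\mathcal Z$ and is $\tilde O(\beta^d)$. It remains to observe that
$$\sum_{r=0}^{d-1}\varepsilon_{-r}P^{d+r}=\mathbf e_{X_0}P^d-\mathbf e_{X_{-d}}P^{2d}=\mathbf e_{X_0}P^d-\pi+\tilde O(\beta^{2d}).\qquad∎$$

### E. Proof of Lemma 1

Condition on the environment's seed. Then $f_1,\dots,f_t$ are $\mathcal H_{t-d}$-measurable. Also, $\|g_j-g_t\|_\infty\le2(t-j)/t$ for $1\le j\le t$. We first show that
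$$\|\operatorname{Law}(X_t\mid\mathcal H_{t-d})-\pi_{g_t}\|_1\le B+C/t.\tag{15}$$
Apply (7) with $P=P_{g_t}$ and $r=\max(t-d,1)$. By (2) and (9), $\Delta_j$ equals $v_{g_t}(X_{j-k+1},\dots,X_j)$ up to an element of $\mathcal Z$ of norm at most $C(t-j)/t$. These errors are damped by $\alpha^{t-1-j}$, so they contribute at most $C/t$.

If $t\le d$, what remains is within $2\alpha^{t-1}+Cd^{-2}\le C/t$ of $\pi_{g_t}$. If $t>d$, the conditional path law is within $Cd^2/t$ of the law obtained by holding $g=g_t$ fixed. Since $\|v_g\|_1\le d^{-2}$, passing to that law changes the damped sum by at most $C/t$. The definition of $B$ now gives (15).

By (3), the cost in round $t$ equals
$$\lambda_{g_t}+(f_t-g_t)(X_t)+\big[h_{g_t}(X_t)-Q_th_{g_t}\big]+D(Q_t\|P_{g_t}(X_t,\cdot)).$$
We have $\mathbb E[Q_th_{g_t}]=\mathbb Eh_{g_t}(X_{t+1})$. By (2), the expectations of the bracketed terms therefore sum to at most $C\log(2T)$. By (15),
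$$\mathbb E(f_t-g_t)(X_t)\le\mathbb E\,\pi_{g_t}(f_t-g_t)+B+C/t.$$
Since $t(g_{t+1}-g_t)=f_t-g_t$, inequalities (4) and (2) give
$$\lambda_{g_t}+\pi_{g_t}(f_t-g_t)\le t\lambda_{g_{t+1}}-(t-1)\lambda_{g_t}+C/t.$$
Summing over $t$, with $\bar f=g_{T+1}$, we obtain
$$\mathbb EC_T\le T\,\mathbb E\lambda_{\bar f}+BT+\sum_{t=1}^T\mathbb ED(Q_t\|P_{g_t}(X_t,\cdot))+C\log(2T).$$

Now let $P'\in\mathcal M^\rho$ have invariant distribution $\pi'$, and put $\mu_t=\mathbf e_{x_1}(P')^{t-1}$. By (3), $\sum_t\mu_t(\bar f+D_{P'})\ge T\lambda_{\bar f}-C$. Moreover,
$$\sum_t\mu_t(f_t-\bar f)=\sum_t(\mu_t-\pi')(f_t-\bar f)\ge-\frac2{1-\rho}.$$
Thus $P'$ pays at least $T\lambda_{\bar f}-C$ on every cost sequence, and the lemma follows. ∎

### F. Proof of Lemma 2

It suffices to treat one summand $\psi=P^m\varphi_s$ of $w_t$, where $t-d<s\le t$ and $m=s+d-1-t$.

If $t-s<k$, then $m\ge d-\ell$, and (6) gives $|\Delta_t\psi|\le\tilde O(\beta^{2d-\ell})\delta_t$.

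Otherwise $\ell=k<d$, and the oldest remembered time $r=t-k+1$ exceeds $s$. The costs $f_1,\dots,f_{t-1}$ are $\mathcal H_{s-1}$-measurable, because $t-1-d<s-1$. Given $\mathcal H_{s-1}$, therefore, $\Delta_t$ is a function of $X_r,\dots,X_t$ alone.

Let $\mathbb E'$ refer to the process that agrees with the true one up to time $s-1$ and moves according to $P$ afterwards. We evaluate $\Delta_t$ as the same function of the path under both laws. Put $z(x)=\mathbb E'[\Delta_t\mid\mathcal H_{s-1},X_r=x]$. The Markov property and $\mathbb E'[\psi\mid\mathcal H_{s-1}]=0$ give
$$\mathbb E'[\Delta_t\psi\mid\mathcal H_{s-1}]=\mathbb E'\Big[\sum_x(\varepsilon_sP^{r-s})(x)\,z(x)\psi\ \Big|\ \mathcal H_{s-1}\Big].$$
Let $\mu=P^{r-s+1}(X_{s-1},\cdot)$ be the conditional law of $X_r$. Almost surely, $\varepsilon_sP^{r-s}$ vanishes off the support of $\mu$, and $\mu\ge c$ on that support. Hence $|(\varepsilon_sP^{r-s})(x)|\le\tilde O(\beta^{r-s})\mu(x)$. Since $(r-s)+(d+m)=2d-k$, we get
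$$|\mathbb E'[\Delta_t\psi]|\le\tilde O(\beta^{2d-k})\,\mathbb E'\delta_t.\tag{16}$$

It remains to return to the true law. Let $p$ and $p'$ be the laws of $(X_1,\dots,X_t)$ under $\mathbb E$ and $\mathbb E'$. The Hellinger bound and the chain rule give
$$H^2:=\sum\big(\sqrt p-\sqrt{p'}\big)^2\le D(p\|p')=\sum_{j=s-1}^{t-1}\mathbb ED_j.$$
Pointwise, $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$. So any path function $W$ with $|W|\le\delta_t\le2$ satisfies
$$|\mathbb EW-\mathbb E'W|\le\mathbb E\delta_t^2+3H^2\le3\sum_{j=s-1}^t\mathbb ED_j.$$
Apply this to $W=\delta_t$ and to $W=\Delta_t\psi/a$, where $a=\tilde O(\beta^d)$ is a positive uniform bound on $\|\psi\|_\infty$. Together with (16) and $\beta^{2d-k}\le\beta^d$, this proves the lemma. ∎
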